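# Global Structure of Softmax Renormalization Dynamics in Self-Organizing Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-organizing neural networks (SONN) for assignment problems alternate a Hebbian update with a softmax renormalization of $N$ weights at temperature $T$. The equilibria of the renormalization and their linearizations are known. We determine the global nonlinear structure that joins them. For every $N\ge2$, and every $T$ other than the finitely many bifurcation temperatures, the renormalization map on its global attractor is topologically conjugate to normalized squaring on an explicit simplicial complex. Equilibria correspond to faces, connecting trajectories correspond to inclusions of faces, and all stable and unstable manifolds meet transversally. For $T<1/N$ we also allow an arbitrary time-varying additive input below an explicit bound, which is asymptotically optimal for large $N$. Complete trajectories are then still parametrized by a simplex, and a periodic input produces exactly $2^N-1$ periodic responses. At sufficiently low temperatures the same holds for the Hebbian update itself, with any prescribed sequence of learning rates bounded by $\eta<1/(N+1)$.

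## 1 Introduction

A self-organizing neural network (SONN) (Smith, 1995) represents the possible assignments of an item by a vector of $N$ weights. A Hebbian step strengthens promising assignments, and a softmax step at temperature $T$ returns the vector to the standard simplex. The resulting search depends strongly on $T$. This led Kwok and Smith (2005) to study the softmax step as a dynamical system of its own, called Iterative Softmax (ISM).

Building on (Tiňo, 2007), Tiňo (n.d.) located and counted the ISM equilibria at every temperature and described the stable and unstable subspaces of their linearizations. That study attributes the complexity of SONN adaptation to a skeleton of saddle points. Its analysis is local. It does not determine which saddles are connected, whether connections change between the local bifurcations, or what remains of the skeleton under the Hebbian step. The last question belongs to the theory of the full adaptation dynamics, which is posed there as an open problem.

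The ISM equilibria are also the critical points of the Curie–Weiss–Potts free energy. Its global minima were found by Ellis and Wang (1990). Its wells and the saddles between them were analyzed by Landim and Seo (2016) for $N=3$ and by Lee (2022) for general $N$. Edelsbrunner et al. (2013) studied the same points as critical points of a Gaussian mixture. For $N=3$, Külske and Meißner (2020) describe the local minima under any constant input, and Okahara and Kobayashi (2026) bound their number in the Gaussian setting. For general couplings, Wang (2026) gives spectral stability thresholds, and Schimmenti and Ciarchi (2026) give local bifurcation criteria. Connections between two-valued equilibria have been studied for cubic permutation-symmetric vector fields by Fiedler et al. (2021). To our knowledge, neither the full connection structure of ISM nor its counterpart under time-varying input has been determined.

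In this paper we find the phase portrait of ISM for every $N$ and every temperature that is not a bifurcation temperature (theorem 6.1). The global attractor is a simplex for $T<1/N$, and a cone over the low-dimensional faces of a simplex for $T>1/N$. Its open faces are the nonlinear unstable manifolds. On the attractor, ISM is conjugate to the map that squares all coordinates and renormalizes them. All connections are transversal, so ISM is a Morse–Smale system.

The simplex portrait needs neither symmetry nor autonomy (theorem 5.3). At every $T<1/N$ it survives all time-varying additive inputs below an explicit bound, and this bound is asymptotically optimal as $N\to\infty$ with $NT$ fixed. At lower temperatures the gains may vary in time too, which covers the Hebbian step with bounded, prescribed learning rates.

The proofs use as coordinates the times at which the individual weights drop out of the competition. Three earlier ideas are involved. Persistence of phases in systems with a conserved sum appears in (Pego, 1987). Transversality is derived from a discrete monotone quantity by Henry (1985) and Angenent (1986), for scalar parabolic equations. Our sign lemma adapts the observation of Crandall and Tartar (1980) that conservation and order preservation together give $L^1$ contraction.

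Section 2 introduces the model and section 3 the drop-out times. Section 4 studies differences of trajectories. The driven and autonomous systems are treated in sections 5 and 6. Sections 7 and 8 discuss and summarize the results.

## 2 SONN adaptation as driven iterative softmax

Fix $N\ge2$ and one SONN unit. Its weight vector $\mathbf w$ lies in the standard simplex $S_{N-1}$. An adaptation step replaces $w_i$ by $w_i+\eta_i(1-w_i)$, with learning rates $0\le\eta_i<1$, and then applies softmax at temperature $T$. We study the more general recursion

$$w_i(n)=\exp\big(a_i(n)\,w_i(n-1)+b_i(n)-t(n)\big),\qquad i=1,\dots,N, \tag{1}$$

where $t(n)$ is determined by $\sum_iw_i(n)=1$. The *gains* $a_i(n)$ and the *inputs* $b_i(n)$, $n\in\mathbb Z$, together form the *drive*. We assume that the gains lie in a compact subset of $(0,\infty)$ and that the inputs are bounded. SONN adaptation is the case $a_i=(1-\eta_i)/T$, $b_i=\eta_i/T$. ISM is the case $a_i=1/T$, $b_i=0$.

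Taking logarithms shows that each step is a diffeomorphism from the hyperplane $\sum_iw_i=1$ onto the interior of $S_{N-1}$.

A trajectory is *complete* if it is defined for all $n\in\mathbb Z$. Complete trajectories stay uniformly away from the boundary of $S_{N-1}$, and form a compact set under pointwise convergence. We identify this set, homeomorphically, with the set $\mathcal A$ of their values $\mathbf w(0)$.

If the drive has period $L$, the *epoch map* is $\mathbf F:\mathbf w(0)\mapsto\mathbf w(L)$, and $\mathcal A=\bigcap_{n\ge0}\mathbf F^n(S_{N-1})$ is its global attractor. For ISM we take $L=1$.

## 3 Drop-out times

### 3.1 Notation and background material

At each time $n$ put

$$m_i=\frac1{a_i},\qquad \mu=\frac1{\sum_im_i},\qquad \pi_i=\mu m_i,\qquad c_i=b_i+\ln a_i,\qquad x_i=a_iw_i .$$

Averages with respect to the probability vector $\pi(n)$ are written $\langle\cdot\rangle$. Thus $\langle x\rangle=\mu$. When a set $A$ of coordinates is given, we write $\alpha=\sum_{i\in A}\pi_i$ and $\beta=1-\alpha$. For ISM, $\mu=1/(NT)$ and $\alpha=|A|/N$. Finally, let $\phi(x)=x-1-\ln x$.

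We recall the ISM equilibria from (Tiňo, n.d., sections 4 and 5), in a convenient parametrization. One equilibrium is the maximum entropy point $\overline{\mathbf w}$. All its eigenvalues on the simplex equal $\mu$.

At any other equilibrium the numbers $\phi(x_i)$ coincide, so $x_i=X>1$ on a nonempty proper subset $A$ and $x_i=y<1$ elsewhere. With $2h=\ln(X/y)$ we have $X=h\coth h+h$ and $y=h\coth h-h$. The condition $\langle x\rangle=\mu$ becomes

$$\Psi_\alpha(h):=h\coth h-(\beta-\alpha)h=\mu . \tag{2}$$

The eigenvalues are $X$ with multiplicity $|A|-1$, $y$ with multiplicity $N-|A|-1$, and $\lambda_*=Xy/\mu$ along the invariant line through $\overline{\mathbf w}$.

The function $\Psi_\alpha$ is strictly convex and tends to infinity, with $\Psi_\alpha(0)=1$ and $\Psi_\alpha'(0)=\alpha-\beta$. Differentiating $\phi(X)=\phi(y)$ shows that $\Psi_\alpha'$ has the sign of $\alpha X/(X-1)-\beta y/(1-y)$. At a root of (2) this is the sign of $1-\lambda_*$.

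If $\mu>1$, then (2) has exactly one positive root. For $1\le l<N/2$ define $T_l$ by $1/(NT_l)=\min_h\Psi_{l/N}(h)$, so that $T_1>T_2>\dots>1/N$. We call the $T_l$ and $1/N$ the *bifurcation temperatures*.

At any other $T>1/N$, a set $A$ carries equilibria exactly when $|A|<N/2$ and $T<T_{|A|}$. It then carries two: an *inner* one with $\lambda_*>1$, and an *outer* one with $\lambda_*<1$ and a smaller value of $y$.

ISM has the standard Lyapunov function $\Phi(\mathbf w)=\sum_iw_i\ln w_i-\|\mathbf w\|^2/(2T)$; compare (Rangarajan et al., 1999). For $\mathbf v=\mathbf F(\mathbf w)$, substitution gives

$$\Phi(\mathbf w)-\Phi(\mathbf v)=\sum_iw_i\ln\frac{w_i}{v_i}+\frac{\|\mathbf w-\mathbf v\|^2}{2T}. \tag{3}$$

Hence the steps of a trajectory tend to zero. Since there are finitely many equilibria, every ISM trajectory converges to one, and a complete trajectory does so in both time directions.

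We next describe the model dynamics. A simplicial complex $K$ is a family of nonempty sets of vertices, called faces, that is closed under taking nonempty subsets. Let $|K|$ be the set of probability vectors whose support is a face. Define $Q:|K|\to|K|$ by

$$Q(\mathbf p)_i=\frac{p_i^2}{\sum_jp_j^2}.$$

Backward iterates of $\mathbf p$ converge to the barycenter of its support. Forward iterates converge to the barycenter of the set of its largest coordinates.

We say that $\mathbf F$ *has portrait* $K$ if the following hold.

* **(P1)** There is a homeomorphism $\Lambda:\mathcal A\to|K|$ with $\Lambda\circ\mathbf F=Q\circ\Lambda$. In particular, the periodic points of $\mathbf F$ are fixed points $\mathbf w_\sigma$, one for each face $\sigma$.
* **(P2)** Every trajectory of $\mathbf F$ converges to some $\mathbf w_\sigma$. Each $\mathbf w_\sigma$ is hyperbolic with $|\sigma|-1$ unstable directions, and $\Lambda$ maps its unstable manifold $W^u(\mathbf w_\sigma)$ onto the open face $\sigma$.
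* **(P3)** $W^u(\mathbf w_\sigma)$ meets the stable manifold $W^s(\mathbf w_{\sigma'})$ if and only if $\sigma'\subseteq\sigma$. The intersection is then transversal and homeomorphic to $\mathbb R^{|\sigma|-|\sigma'|}$.

### 3.2 Irreversibility of dropping out

Call coordinate $i$ *active* at time $n$ if $x_i(n)>1$. For ISM this means $w_i(n)>T$. Call a drive *moderate* if, for some $\epsilon>0$ and all $i,n$,

$$\frac{a_i(n)}{a_i(n-1)}+c_i(n)-\langle c(n)\rangle\le\mu(n)-\ln\mu(n)-\epsilon . \tag{4}$$

ISM is moderate at every $T\ne1/N$.

**Lemma 3.1** *For a moderate drive, every trajectory satisfies*

$$\ln x_i(n)\le\frac{a_i(n)}{a_i(n-1)}\big(x_i(n-1)-1\big)-\epsilon-g(n), \tag{5}$$

*where $g=\ln\langle x\rangle-\langle\ln x\rangle\ge0$. In particular, an inactive coordinate never becomes active.*

Proof: By (1), $\ln x_i(n)=a_i(n)w_i(n-1)+c_i(n)-t(n)$. Averaging gives $\langle\ln x\rangle=\mu+\langle c\rangle-t$ at time $n$. Eliminate $t(n)$ and apply (4). The inequality $g\ge0$ is Jensen's. *Q.E.D.*

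From now on, sequences are extended to real times by linear interpolation. Along a complete trajectory of a moderate drive there is a unique *drop-out time* $\tau_i\in[-\infty,\infty]$ such that $w_i-m_i$ is positive before $\tau_i$ and negative after it. Since both signs are strict, $\tau_i$ is continuous on $\mathcal A$.

Let $p_i=\lceil\tau_i\rceil$, possibly infinite. Coordinate $i$ is active exactly for $n<p_i$. By (5) there is $\epsilon'>0$, depending only on $\epsilon$ and the bounds on the gains, such that

$$x_i(n)\ge1+\epsilon'\quad(n\le p_i-2),\qquad x_i(n)\le e^{-\epsilon}\quad(n\ge p_i+1). \tag{6}$$

For a drive of period $L$, the epoch map subtracts $L$ from each drop-out time. Our conjugacy will be

$$\Lambda_i=\frac{\chi(\tau_i)}{\sum_j\chi(\tau_j)},\qquad\chi(\tau)=\exp(-2^{-\tau/L}). \tag{7}$$

Indeed, $\chi(\tau-L)=\chi(\tau)^2$, and (7) maps $\{\tau:\max_i\tau_i=\infty\}$ homeomorphically onto a simplex. The main task is to show that the drop-out times determine the trajectory.

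**Lemma 3.2** *Let a moderate drive have gains independent of time, and let $c_i\equiv c_j$. If coordinates $i,j$ of a complete trajectory are both always active, or both always inactive, then $x_i\equiv x_j$.*

Proof: The difference $x_i(n)-x_j(n)$ equals $x_i(n-1)-x_j(n-1)$ times a number between $x_i(n)$ and $x_j(n)$. By (6), a nonzero difference would be unbounded in one time direction. *Q.E.D.*

## 4 Differences of trajectories

Let $\mathbf w,\tilde{\mathbf w}$ be complete trajectories of a moderate drive with the same drop-out times. Put $\mathbf d=\mathbf w-\tilde{\mathbf w}$ and $\kappa=t-\tilde t$. The mean value theorem gives

$$d_i(n)=\lambda_i(n)\big(d_i(n-1)-m_i(n)\kappa(n)\big),\qquad\sum_id_i(n)=0, \tag{8}$$

with *multipliers* $\lambda_i(n)$ between $x_i(n)$ and $\tilde x_i(n)$. With $\lambda=x$, system (8) is the linearization along $\mathbf w$.

In this section the multipliers may be any sequences in a compact subset of $(0,\infty)$ that exceed $1$ exactly for $n<p_i$ and obey the bounds (6).

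In (8), $\kappa(n)$ is a linear function of $\mathbf d(n)$, and also of $\mathbf d(n-1)$, with bounded coefficients. So a solution that vanishes at one time vanishes identically. Call a solution *pinned* if it is bounded and $d_i(\tau_i)=0$ for every finite $\tau_i$. The difference $\mathbf w-\tilde{\mathbf w}$ is pinned.

We first solve for one coordinate, ignoring the sum constraint.

**Lemma 4.1** *For each bounded $\kappa$, the $i$-th recursion in (8) has a unique bounded solution $d_i=G_i\kappa$ that vanishes at $\tau_i$ if $\tau_i$ is finite. The linear operator $G_i$ has the following properties.*

1. *Its kernel decays exponentially away from the diagonal.*
2. *If $\kappa\ge0$, then $d_i(n)\ge0$ for $n<p_i$ and $d_i(n)\le0$ for $n\ge p_i$.*
3. *We have $d_i(n)-d_i(n-1)=P_i\kappa(n)-q_i(n)\kappa(n)$, where $q_i(n)>0$ and $P_i$ is a linear operator that preserves nonnegativity.*

Proof: We omit the index $i$. If $\tau$ is finite, put $\theta=\tau-p+1\in(0,1]$. The condition $(1-\theta)d(p-1)+\theta d(p)=0$ and the recursion at $n=p$ give

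$$d(p-1)=\theta\,q(p)\kappa(p),\qquad d(p)=-(1-\theta)\,q(p)\kappa(p),\qquad q(p)=\frac{\lambda(p)m(p)}{1-\theta+\theta\lambda(p)}.$$

For $n>p$ run the recursion forward. For $n<p$ run it backward, in the form $d(n-1)=d(n)/\lambda(n)+m(n)\kappa(n)$. By (6), both procedures contract uniformly, apart from one step. If $\tau$ is infinite, the appropriate one of them has a unique bounded solution, given by a convergent series. This proves existence, uniqueness, and properties 1 and 2.

For property 3 take

* $P\kappa(n)=(1-1/\lambda(n))\,d(n)$ and $q(n)=m(n)$ for $n<p$,
* $P\kappa(p)=0$,
* $P\kappa(n)=(\lambda(n)-1)\,d(n-1)$ and $q(n)=\lambda(n)m(n)$ for $n>p$.

By property 2, $P$ preserves nonnegativity. *Q.E.D.*

Write $G$, $P$, $q$ for the sums of $G_i$, $P_i$, $q_i$ over $i$. Pinned solutions correspond to bounded sequences $\kappa$ with $G\kappa=0$. Let $\kappa^\pm\ge0$ denote the positive and negative parts of $\kappa$.

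**Lemma 4.2** *For a pinned solution, the sequence $J=G\kappa^+=G\kappa^-$ is bounded and nondecreasing. Moreover:*

1. *If $\mathbf d(n)\to0$ as $n\to\pm\infty$, then $J\equiv0$.*
2. *Suppose that $J$ is constant, that some $\tau_i=\infty$, and that $\mathbf d\not\equiv0$. Then, after a possible change of sign, $\kappa\ge0$ everywhere and $\kappa(n)>0$ for all sufficiently negative $n$.*

Proof: From $G\kappa=0$ we get $q\kappa=P\kappa^+-P\kappa^-$. Therefore

$$J(n)-J(n-1)=P\kappa^+(n)-q(n)\kappa^+(n)=\min\{P\kappa^+(n),P\kappa^-(n)\}\ge0 .$$

The decay of the kernel shows that $J$ is bounded, and that $J\to0$ at both ends if $\kappa$ does. This proves statement 1.

For statement 2, let $\kappa(n_0)>0$ and $\tau_i=\infty$. For every $n<n_0$ the backward recursion gives $G_i\kappa^+(n)>0$, so $P\kappa^+(n)>0$. As $J$ is constant, $P\kappa^-(n)=0$, and hence $\kappa(n)>0$. Negative values propagate backward in the same way, so the two signs cannot both occur. *Q.E.D.*

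It remains to exclude solutions with $\kappa$ of one sign. Suppose the active set equals $A\neq\emptyset$ throughout a time interval $I$. If $A$ is proper, put, for $0\le\omega<1$,

$$\Theta(n)=\Big(\frac\omega\beta\prod_{i\in A}\lambda_i(n)^{\pi_i/\alpha}\Big)^{\omega}\Big(\frac{1-\omega}\alpha\max_{j\notin A}\lambda_j(n)\Big)^{1-\omega}.$$

The first factor is $1$ for $\omega=0$. We allow $\omega>0$ only when the gains do not depend on time. Call the multipliers *damped on $I$* if, for some such $\omega$ and some $C,\gamma>0$,

$$\prod_{n_1<n\le n_2}\Theta(n)\le Ce^{-\gamma(n_2-n_1)}\qquad\text{for all }n_1<n_2\text{ in }I. \tag{9}$$

If $A=\{1,\dots,N\}$, the multipliers count as damped without further condition.

**Lemma 4.3** *A pinned solution vanishes in each of the following cases.*

1. *Some $\tau_i=\infty$, the sequence $J$ is constant, and the multipliers are damped on a half-line $n\le n_0$.*
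2. *The active set is constant and nonempty, and the multipliers are damped on $\mathbb Z$.*

Proof: In case 1, suppose $\mathbf d\not\equiv0$. By lemma 4.2 we may assume $\kappa\ge0$, with $\kappa>0$ in the far past. There $d_i>0$ on the active set $A$, and $d_j\le0$ off it. Since the sum is zero, $A$ is proper. Put

$$V=\sum_{i\in A}d_i=\sum_{j\notin A}|d_j|,\qquad U=\prod_{i\in A}d_i^{\pi_i/\alpha},\qquad s=\frac{\kappa(n)}{\mu(n)V(n-1)}.$$

Summing $d_i(n-1)>m_i(n)\kappa(n)$ over $A$ gives $\alpha s<1$. Summing (8) off $A$ gives

$$V(n)\le V(n-1)\,(1+\beta s)\max_{j\notin A}\lambda_j(n).$$

If the gains are constant, apply Jensen's inequality to the concave function $z\mapsto\ln(1-\kappa(n)/z)$ at the points $d_i(n-1)/m_i$, $i\in A$. This gives

$$U(n)\le U(n-1)\,(1-\alpha s)\prod_{i\in A}\lambda_i(n)^{\pi_i/\alpha}.$$

Because $\beta(1-\alpha s)+\alpha(1+\beta s)=1$, the weighted arithmetic–geometric mean inequality yields

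$$(1-\alpha s)^\omega(1+\beta s)^{1-\omega}\le(\omega/\beta)^\omega\big((1-\omega)/\alpha\big)^{1-\omega}.$$

So the positive quantity $U^\omega V^{1-\omega}$ is multiplied by at most $\Theta(n)$ in step $n$. By (9) it is unbounded as $n\to-\infty$, a contradiction.

In case 2, suppose $\kappa(n_k)$ stays away from zero along a sequence $n_k\to\infty$ or $n_k\to-\infty$. Shift time by $n_k$ and pass to a pointwise convergent subsequence of all the data. The limit is a nonzero pinned solution with damped multipliers. By the uniqueness in lemma 4.1, its sequence $J$ is the limit of the shifts of the original one. That limit is constant, because the original $J$ is bounded and monotone. This contradicts case 1.

Hence $\kappa$ and $\mathbf d$ tend to zero at both ends. So $J\equiv0$, and case 1 applies. *Q.E.D.*

The same lemmas will give transversality. Consider a trajectory from $\mathbf w_\sigma$ to $\mathbf w_{\sigma'}$, where these are hyperbolic fixed points with $|\sigma|-1$ and $|\sigma'|-1$ unstable directions. A vector tangent to both $W^u(\mathbf w_\sigma)$ and $W^s(\mathbf w_{\sigma'})$ generates a solution of (8), with $\lambda=x$, that tends to zero at both ends. Suppose $|\sigma|-|\sigma'|$ linear conditions force such a solution to vanish. Then the sum of the two tangent spaces has dimension at least

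$$(|\sigma|-1)+(N-|\sigma'|)-(|\sigma|-|\sigma'|)=N-1, \tag{10}$$

so the intersection is transversal.

## 5 Global structure under an input drive

Call a moderate drive *cold* if one of the following holds:

* **(C1)** the gains do not depend on time, and $\mu>1$;
* **(C2)** $\mu(n)\ge e^2$ for all $n$.

In both cases $\langle x\rangle=\mu>1$, so the active set is never empty. Cold drives with common bounds, a common $\epsilon$ and, under (C1), common gains form a shift-invariant family that is compact under pointwise convergence.

**Lemma 5.1** *Let a complete trajectory of a cold drive have constant active set $A$ for $n\le n_0$. Then the multipliers $\lambda=x$ are damped there, with $C$ and $\gamma$ depending only on $\epsilon$. Under (C2) we have $x_j(n)\le e^{-\epsilon}\alpha(n)$ for $j\notin A$ and $n\le n_0$.*

Proof: We may assume that $A$ is proper.

Assume (C2). By (5), $\ln x_j-\langle\ln x\rangle\le-\ln\mu\le-2$ for $j\notin A$. So the mean of $\ln x_i-\langle\ln x\rangle$ over $A$ is at least $2\beta/\alpha$. Jensen's inequality gives

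$$e^{g}\ge\alpha e^{2\beta/\alpha}\ge\alpha(1+\beta/\alpha)^2=1/\alpha .$$

Using (5) again, $x_j\le e^{-\epsilon}\alpha$. This is (9) with $\omega=0$.

Now assume (C1). Let $X(n)$ and $y(n)$ be the $\pi$-means of $x_i(n)$ over $A$ and over its complement, so that $\alpha X+\beta y=\mu$. Let $r(n)=\max_{j\notin A}x_j(n)$; then $r(n)\le e^{-\epsilon}$. Regard $X$ as a function of $y$, and put $H(y)=X^\alpha y^\beta/\mu$. On $(0,1]$ this function is increasing and smaller than $1$. Since $e^{-g}\le H(y)$, (5) gives

$$r(n)\le e^{r(n-1)-1-\epsilon}\,H(y(n)). \tag{11}$$

*Step 1: an a priori bound.* Let $R=\sup_{n\le n_0}r(n)$. As $y\le r$, (11) implies $Re^{1-R}\le H(R)$.

The function $\Delta(y)=\ln\big(H(y)/(ye^{1-y})\big)$ has derivative $1-\beta/X-\alpha/y$. This derivative is concave, negative near $0$, and positive at $1$. So $\Delta$ first decreases and then increases to $\Delta(1)<0$. Since $\Delta(R)\ge0$, we get $\Delta\ge0$ on $(0,R]$.

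Define $\rho=\rho(n)\in(0,1)$ by $\rho e^{1-\rho}=H(y(n))$. We have shown that $y(n)\le\rho(n)$.

*Step 2: telescoping.* By (11),

$$\rho/r(n)\ge e^\epsilon e^{\rho-r(n-1)}\ge e^\epsilon\big(1+\rho-r(n-1)\big).$$

Subtracting $\rho$ and rearranging, we obtain

$$r(n)\le e^{-\epsilon}\rho(n)\,\frac{1-r(n)}{1-r(n-1)}. \tag{12}$$

*Step 3: a pointwise bound.* Write $X/y=e^{2h}$. Then $X\le e^{2h}\rho$ and $H=e^{2\alpha h}/(\alpha e^{2h}+\beta)$. We claim that, for $\omega=\min\{\beta,1/2\}$,

$$\Big(\frac\omega\beta X\Big)^\omega\Big(\frac{1-\omega}\alpha\rho\Big)^{1-\omega}\le1. \tag{13}$$

If $\alpha\ge1/2$, it suffices to show that $\rho\le e^{-2\beta h}$. Equivalently,

$$2h-\ln(\alpha e^{2h}+\beta)\le1-e^{-2\beta h}.$$

Both sides vanish at $h=0$, and their derivatives satisfy $2\beta/(\alpha e^{2h}+\beta)\le2\beta e^{-2\alpha h}\le2\beta e^{-2\beta h}$.

If $\alpha<1/2$, it suffices to show that $\rho\le v$, where $v=2\sqrt{\alpha\beta}\,e^{-h}$. Equivalently, $f(h)=\ln(ve^{1-v}/H)$ must be nonnegative. Put $z=y/\mu=1/(\alpha e^{2h}+\beta)$. Since $z<y\le\rho$, we have $ze^{1-z}<H=ze^{2\alpha h}$. This rearranges to

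$$\beta-\alpha<\coth h-1/h .$$

The right side increases from $0$ to $1$. So $h>h_c$, where $h_c$ gives equality.

For $h\ge h_c$ we have $\tanh h>\coth h-1/h\ge\beta-\alpha$. Hence $u=\sqrt{\beta/\alpha}\,e^{-h}$ is less than $1$, and

$$f'(h)=(1-u)\Big(\frac{1+u}{1+u^2}-2\alpha\Big)>0 .$$

It remains to check $f(h_c)\ge0$. At $h=h_c$ we have $H=ze^{1-z}$, with $z=e^{-h}h/\sinh h$. We therefore need $z\le v$, that is,

$$h^2/\sinh^2h\le4\alpha\beta=1-(\coth h-1/h)^2 .$$

After multiplication by $h^2\sinh^2h$, this reads

$$h^4\le h\sinh2h-\sinh^2h-h^2=\sum_{k\ge2}\frac{2^{2k-1}(2k-1)}{(2k)!}\,h^{2k}.$$

The first term of the series is $h^4$, so (13) is proved.

The geometric mean of the active $x_i$ is at most $X$. Thus (12) and (13) give

$$\Theta(n)\le\Big(e^{-\epsilon}\,\frac{1-r(n)}{1-r(n-1)}\Big)^{1-\omega}.$$

The product telescopes, and (9) holds with $C=1/(1-e^{-\epsilon})$ and $\gamma=\epsilon/2$. *Q.E.D.*

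**Lemma 5.2** *For a cold drive and a nonempty set $A$, at most one complete trajectory has active set $A$ at all times.*

Proof: Under (C2), the bound $x_j\le e^{-\epsilon}\alpha$ passes from two such trajectories to the multipliers of their difference. Lemma 4.3 then shows that the difference is zero. That lemma also applies directly if $A=\{1,\dots,N\}$. We may therefore assume (C1) with $A$ proper, and we argue by continuation.

Let $\mathcal M$ be the set of multiplier sequences that satisfy (9) on $\mathbb Z$ with the constants $\omega,C,\gamma$ of lemma 5.1, and that take values in a fixed compact interval of $(1,\infty)$ on $A$ and of $(0,1)$ off $A$. Choose these intervals so that $\mathcal M$ contains the sequences $x$ of all trajectories considered below. Choose them also so that $\mathcal M$ contains a constant sequence, whose entries off $A$ are small. The set $\mathcal M$ is shift-invariant, pointwise compact, and closed under geometric interpolation.

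Write (8) as $\mathbf d(n)=D_{\lambda(n)}\mathbf d(n-1)$. On bounded sequences of zero-sum vectors define

$$(\mathcal L_\lambda\mathbf d)(n)=\mathbf d(n)-D_{\lambda(n)}\mathbf d(n-1).$$

There is $\delta>0$ such that $\|\mathcal L_\lambda\mathbf d\|_\infty\ge\delta\|\mathbf d\|_\infty$ for all $\lambda\in\mathcal M$. Otherwise we could take approximate solutions of norm $1$, shift them so that $\|\mathbf d(0)\|\ge1/2$, and pass to a limit contradicting lemma 4.3.

For constant $\lambda$, this bound shows that $D_\lambda$ has no eigenvalue of modulus one, so $\mathcal L_\lambda$ is invertible. By the method of continuity along geometric interpolation, every $\mathcal L_\lambda$ with $\lambda\in\mathcal M$ is invertible, with inverse bounded by $1/\delta$.

Now replace $c$ by $sc$, $0\le s\le1$, keeping the gains. Condition (4) persists with the same $\epsilon$. Complete trajectories are the zeros of the smooth map on bounded sequences that subtracts the right side of (1) from the left side. At a trajectory with active set $A$, its derivative is $\mathcal L_x$.

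By the implicit function theorem, such a trajectory continues locally and uniquely in $s$, with a uniform Lipschitz bound in the supremum norm. By (6), its active set does not change. It therefore continues from $s=1$ to $s=0$, and distinct trajectories remain distinct.

At $s=0$, lemma 3.2 shows that $x$ takes only two values, $X(n)$ and $y(n)$. The number $h=\frac12\ln(X/y)$ evolves by the increasing map

$$h\mapsto\frac\mu2\,\frac{e^{2h}-1}{\alpha e^{2h}+\beta}.$$

So $h(n)$ is monotone and bounded, and by (6) it is bounded away from zero. Both of its limits are positive roots of (2). There is only one such root, so $h(n)$ is constant and the trajectory is unique. *Q.E.D.*

**Theorem 5.3** *Consider system (1) with a cold drive.*

1. *The drop-out times define a homeomorphism from the set of complete trajectories onto $\{\tau\in[-\infty,\infty]^N:\max_i\tau_i=\infty\}$.*
2. *Exactly $2^N-1$ complete trajectories have a constant active set, one trajectory $\mathbf w_A(\cdot)$ for each nonempty $A$. Every forward trajectory satisfies $\mathbf w(n)-\mathbf w_A(n)\to0$ for some $A$.*
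3. *If the drive is periodic, the portrait of the epoch map is the full simplex on $\{1,\dots,N\}$. In particular, there are exactly $2^N-1$ periodic trajectories, and $\binom N{k+1}$ of them have $k$ unstable directions.*

Proof:

*Injectivity.* Let $\mathbf w,\tilde{\mathbf w}$ have the same drop-out times. Shift them, together with the drive, by times tending to $+\infty$ or to $-\infty$. By (6), any subsequential limit is a pair of complete trajectories of one cold drive with the same constant active set. By lemma 5.2 the two coincide. Hence $\mathbf d=\mathbf w-\tilde{\mathbf w}$ tends to zero at both ends, and $J\equiv0$.

It also follows that $\lambda_i(n)/x_i(n)\to1$ as $n\to-\infty$. So the damping given by lemma 5.1 passes to $\lambda$ in the far past, with a smaller $\gamma$. Lemma 4.3 gives $\mathbf d\equiv0$.

*Surjectivity.* Start trajectories at time $-n_0$ from arbitrary points of $S_{N-1}$. Define $\tau_i\in[-n_0,\infty]$ as before, with $\tau_i=-n_0$ if $i$ is inactive at the start. These times depend continuously on the starting point. Their maximum is $\infty$, because the active sets are nested and nonempty.

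Let $\psi:[-n_0,\infty]\to[0,1]$ be an increasing homeomorphism. The map

$$\mathbf w(-n_0)\mapsto\Big(\psi(\tau_i)\big/\textstyle\sum_j\psi(\tau_j)\Big)_{i}$$

sends every face of $S_{N-1}$ into itself. It thus has degree one and is onto. So every $\tau\in[-n_0,\infty]^N$ with maximum $\infty$ is attained.

Given $\tau\in[-\infty,\infty]^N$ with maximum $\infty$, apply this to the times $\max\{\tau_i,-n_0\}$ and let $n_0\to\infty$. A subsequence converges to a complete trajectory on which $w_i-m_i$ is nonnegative before $\tau_i$ and nonpositive after it. Its drop-out times are therefore the $\tau_i$. Continuity and compactness now give statement 1.

*Statement 2.* The trajectory $\mathbf w_A$ has $\tau_i=\infty$ on $A$ and $\tau_i=-\infty$ elsewhere. Any forward trajectory eventually has a constant active set $A$. The shift argument above shows that its distance from $\mathbf w_A(n)$ tends to zero.

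*Statement 3.* Formula (7) gives (P1), and statement 2 gives convergence of all trajectories. An eigenvalue of modulus one at $\mathbf w_A(0)$ would give a nonzero bounded solution of (8) along $\mathbf w_A$, contrary to lemmas 5.1 and 4.3. So the fixed points are hyperbolic.

Unstable manifolds lie in $\mathcal A$, and the conjugacy matches them, locally and globally, with the unstable sets of $Q$. This gives (P2), including the dimensions, and all of (P3) except transversality.

Along a trajectory from $\mathbf w_A$ to $\mathbf w_B$, the finite drop-out times are those of $A\setminus B$. By lemmas 4.2, 5.1 and 4.3, a solution of the linearization that decays at both ends and satisfies the $|A|-|B|$ conditions $d_i(\tau_i)=0$ is zero. Transversality follows from (10). *Q.E.D.*

### 5.1 Size of the admissible drive

For equal gains $1/T$ with $T<1/N$, theorem 5.3 applies to every bounded input sequence with

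$$\sup_{n,\,i}\Big(b_i(n)-\frac1N\sum_jb_j(n)\Big)<\phi(\mu),\qquad\mu=\frac1{NT}. \tag{14}$$

**Proposition 5.4** *Fix $\mu>1$. The constant $\phi(\mu)$ in (14) cannot be replaced by a larger constant independent of $N$.*

Proof: Let $N\ge3$, and take the constant input $(s,0,\dots,0)$ with $s=\phi(N\mu/(N-2))$. The left side of (14) tends to $\phi(\mu)$ as $N\to\infty$.

At an equilibrium, $\phi(x_j)=\phi(x_1)+s\ge s$ for $j\ge2$. So each active $j\ge2$ has $x_j\ge N\mu/(N-2)$. Since $\sum_ix_i=N\mu$, two coordinates $j,k\ge2$ must be inactive. They are equal, and $\mathbf e_j-\mathbf e_k$ is an eigenvector with eigenvalue $x_j<1$. Thus no equilibrium has $N-1$ unstable directions, and statement 3 of theorem 5.3 fails. *Q.E.D.*

**Corollary 5.5** *Let $0\le\eta<1$ and $\mu_\eta=(1-\eta)/(NT)$. Suppose that*

$$\mu_\eta\ge e^2\qquad\text{and}\qquad\frac1{1-\eta}+\frac\eta T<\mu_\eta-\ln\mu_\eta .$$

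*Then theorem 5.3 holds for SONN adaptation with any prescribed learning rates $\eta_i(n)\in[0,\eta]$. If $\eta<1/(N+1)$, both conditions hold for all sufficiently small $T$.*

Proof: We have $\mu(n)\ge\mu_\eta$ and $a_i(n)/a_i(n-1)\le1/(1-\eta)$. Since $T<1-\eta$, the number $c_i+\ln T=\eta_i/T+\ln(1-\eta_i)$ lies in $[0,\eta/T]$. So (4) and (C2) hold. The last statement follows from $\mu_\eta-\eta/T=(1-(N+1)\eta)/(NT)$. *Q.E.D.*

## 6 Global structure of autonomous renormalization

For $T<1/N$, let $K_T$ be the full simplex on $\{1,\dots,N\}$. For $T>1/N$, let $k$ be the number of indices $l$ with $T<T_l$. Let $K_T$ consist of the nonempty sets $\sigma\subseteq\{0,1,\dots,N\}$ with $|\sigma\setminus\{0\}|\le k$. This is a cone with apex $0$.

**Theorem 6.1** *Let $N\ge2$, and let $T>0$ not be a bifurcation temperature. Then ISM has portrait $K_T$.*

*For $T<1/N$, the face $A$ corresponds to the equilibrium with active set $A$. For $T>1/N$, the vertex $\{0\}$ corresponds to $\overline{\mathbf w}$, and the faces $A$ and $A\cup\{0\}$ correspond to the outer and inner equilibria with active set $A$.*

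Proof: For $T<1/N$ the drive is cold and theorem 5.3 applies. Let $T>1/N$. Name the equilibria $\mathbf w_\sigma$ as in the statement. By section 3.1 they are hyperbolic with $|\sigma|-1$ unstable directions, and all trajectories converge. If $k=0$, then (3) shows that $\mathcal A=\{\overline{\mathbf w}\}$. So assume $k\ge1$.

*Step 1: a drop-out time for the apex.* Consider a complete trajectory from $\mathbf w_\sigma$ to $\mathbf w_{\sigma'}$. At least $N-k$ coordinates are inactive at $\mathbf w_\sigma$, and hence at all times. By lemma 3.2, all such coordinates share a value $u(n)$. Since softmax preserves the order of coordinates, $u(n)=\min_iw_i(n)$.

For $l\ge1$, define on $[0,1/N]$ the increasing function

$$f_l(u)=\Big(N-l+l\exp\frac{1-Nu}{lT}\Big)^{-1}.$$

It describes ISM on an invariant line with $l$ large coordinates. Apply Jensen's inequality in $1/u(n+1)=\sum_ie^{(w_i(n)-u(n))/T}$ to $k$ coordinates that include all those larger than $u(n)$. This gives

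$$u(n+1)\le f_k(u(n)).$$

The same computation gives $f_l\le f_k$ for $l\le k$.

For $1\le l\le k$, the function $f_l$ has exactly two fixed points $u_l^{\rm out}<u_l^{\rm in}$ in $(0,1/N)$. They belong to the outer and inner equilibria. Since $f_k'(u_k^{\rm out})=\lambda_*<1$, we can fix $\xi\in(0,1/N)$ with $f_k(\xi)<\xi$.

Then $f_l(0)>0$ and $f_l(\xi)<\xi$. Also $f_l(u)>u$ just below $1/N$, because $f_l(1/N)=1/N$ and $f_l'(1/N)=\mu<1$. Hence

$$u_l^{\rm out}<\xi<u_l^{\rm in}\qquad(1\le l\le k).$$

So an equilibrium has smallest coordinate above $\xi$ if its face contains $0$, and below $\xi$ otherwise.

Moreover, $u(n)\le\xi$ implies $u(n+1)<\xi$. There is thus a time $\tau_0\in[-\infty,\infty]$, continuous on $\mathcal A$, such that $u-\xi$ is positive before $\tau_0$ and negative after it. For every $i\in\{0,\dots,N\}$,

$$\tau_i>-\infty\iff i\in\sigma,\qquad\qquad\tau_i=\infty\iff i\in\sigma'. \tag{15}$$

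In particular, $\sigma'\subseteq\sigma$. Formula (7), taken over $0\le i\le N$, defines a continuous map $\Lambda:\mathcal A\to|K_T|$ with $\Lambda\circ\mathbf F=Q\circ\Lambda$. The preimage of the open face $\sigma$ is $W^u(\mathbf w_\sigma)$.

*Step 2: a uniqueness statement.* Fix a coordinate $j\ge1$ outside $\sigma$. Consider (8) with the drop-out times of our trajectory, and with multipliers that converge at the two ends to the values $x_i$ of $\mathbf w_\sigma$ and $\mathbf w_{\sigma'}$. Let $\mathbf d$ be a solution that tends to zero at both ends, and write $d_0$ as another name for $d_j$. We claim that

$$d_i(\tau_i)=0\ \text{ for all }i\in\sigma\setminus\sigma'\quad\Longrightarrow\quad\mathbf d\equiv0. \tag{16}$$

Such a solution is pinned, and $J\equiv0$ by lemma 4.2.

Suppose first that $0\in\sigma\setminus\sigma'$. As $\sigma'$ is nonempty, some $i\ge1$ has $\tau_i=\infty$. If $\mathbf d\not\equiv0$, lemma 4.2 lets us assume that $\kappa\ge0$, with strict inequality in the far past. The forward recursion then gives $d_j(n)<0$ for all $n$. This contradicts $d_0(\tau_0)=0$.

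In the remaining cases $0\notin\sigma$ or $0\in\sigma'$. Since $J\equiv0$, each of $\kappa^+$ and $\kappa^-$ generates a pinned solution. It suffices to show that these vanish, so assume $\kappa\ge0$.

Near either end, let $A$ be the active set and $V=\sum_{i\in A}d_i$. By lemma 4.1, $V=\frac12\|\mathbf d\|_1$. If $A$ is empty, then $\mathbf d\equiv0$. Otherwise, sum $d_i(n-1)=d_i(n)/\lambda_i(n)+m_i\kappa(n)$ over $A$ and over its complement. This gives

$$V(n-1)=\Big(\frac1X+o(1)\Big)V(n)+\frac\alpha\mu\kappa(n)=\Big(\frac1y+o(1)\Big)V(n)-\frac\beta\mu\kappa(n),$$

where $X,y$ belong to the limiting equilibrium. Since $\beta/X+\alpha/y=1/\lambda_*$, eliminating $\kappa$ yields

$$V(n)=\big(\lambda_*+o(1)\big)V(n-1).$$

If $0\notin\sigma$, then $\lambda_*<1$ at $-\infty$. If $0\in\sigma'$, then $\lambda_*>1$ at $+\infty$. In either case a nonzero $V$ would be unbounded. This proves (16).

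*Step 3: injectivity and transversality.* Two trajectories with the same image under $\Lambda$ have the same times $\tau_0,\dots,\tau_N$. By (15) they have the same limits, so (16) applies to their difference. Thus $\Lambda$ is injective. Applied to the linearization, (16) and (10) give transversality.

*Step 4: surjectivity.* The manifold $W^u(\mathbf w_\sigma)$ has dimension $|\sigma|-1$. It is mapped continuously and injectively into the open face $\sigma$, which has the same dimension. By invariance of domain, its image is open in that face. The image is also closed in it, being its intersection with the compact set $\Lambda(\mathcal A)$. The open face is connected, so the image is all of it.

Hence $\Lambda$ is a homeomorphism onto $|K_T|$. The remaining parts of (P1)–(P3) are read off from $Q$. *Q.E.D.*

### 6.1 Illustrative example

Let $N=5$. Above $T_1$ the attractor is the point $\overline{\mathbf w}$. Between $T_2$ and $T_1$ it is a star with five edges. Each edge carries an inner saddle and joins $\overline{\mathbf w}$ to a stable outer equilibrium.

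Between $1/5$ and $T_2$, each pair of edges of the star spans a triangle. This gives 6 stable equilibria, 15 saddles with one unstable direction and 10 saddles with two. Below $1/5$ the attractor is a 4-simplex. Both of the last two regimes have 31 equilibria, but their attractors have dimensions two and four.

## 7 Discussion

Counting the faces of $K_T$ gives $1+2\sum_{l=1}^k\binom Nl$ equilibria for $T>1/N$ and $2^N-1$ for $T<1/N$. Away from the bifurcation temperatures, these are the numbers in (Tiňo, n.d., theorem 4.6). Theorem 6.1 adds the incidences between the equilibria and the dynamics along them. In particular, the dynamics on the attractor is the same, up to topological conjugacy, throughout each interval between consecutive bifurcation temperatures. For a network of $M$ units, autonomous renormalization is a product of $M$ copies of ISM, and its attractor is homeomorphic to $|K_T|^M$.

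The results also locate the possible sources of complex adaptation. A cold periodic drive produces neither subharmonic nor chaotic responses. At any temperature, lemma 3.1 shows that a search which returns an inactive candidate to the active set must violate (4).

Some cases are not covered. We give no portrait at the bifurcation temperatures, and our driven classification is confined to cold drives. In a complete network, the choice of winners may make the learning rates depend on the weights. Under the bounds of corollary 5.5, statement 2 of theorem 5.3 applies to whichever sequence of rates is realized, extended by zero to the past. It does not determine that sequence. Drives strong enough for intermittent search remain to be studied.

## 8 Conclusion

At every temperature other than the bifurcation temperatures, the equilibria of softmax renormalization and the trajectories between them form an explicit simplicial complex. The dynamics on it is conjugate to normalized squaring, and all connections are transversal. The conjugacy is given by drop-out times. Under every cold drive, the same times parametrize all complete trajectories, and periodic cold drives have exactly $2^N-1$ periodic responses.

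## References

S.B. Angenent. The Morse–Smale property for a semilinear parabolic equation. *Journal of Differential Equations*, 62, 1986.

M.G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78, 1980.

H. Edelsbrunner, B.T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry*, 49, 2013.

R.S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35, 1990.

B. Fiedler, S.W. Haugland, F.P. Kemeth, and K. Krischer. Global heteroclinic rebel dynamics among large 2-clusters in permutation equivariant systems. *SIAM Journal on Applied Dynamical Systems*, 20, 2021.

D.B. Henry. Some infinite-dimensional Morse–Smale systems defined by parabolic partial differential equations. *Journal of Differential Equations*, 59, 1985.

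C. Külske and D. Meißner. Stable and metastable phases for the Curie–Weiss–Potts model in vector-valued fields via singularity theory. arXiv:2005.01405, 2020.

T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

C. Landim and I. Seo. Metastability of non-reversible, mean-field Potts model with three spins. *Journal of Statistical Physics*, 165, 2016.

J. Lee. Energy landscape and metastability of Curie–Weiss–Potts model. *Journal of Statistical Physics*, 187, 2022. arXiv:2110.03160.

R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

R.L. Pego. Phase transitions in one-dimensional nonlinear viscoelasticity: admissibility and stability. *Archive for Rational Mechanics and Analysis*, 97, 1987.

A. Rangarajan, A. Yuille, and E. Mjolsness. Convergence properties of the softassign quadratic assignment algorithm. *Neural Computation*, 11, 1999.

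V.M. Schimmenti and M. Ciarchi. A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757, 2026.

K.A. Smith. Solving the generalized quadratic assignment problem using a self-organizing process. In *Proceedings of the IEEE International Conference on Neural Networks*, volume 4, pages 1876–1879, 1995.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007.

P. Tiňo. Bifurcation structure of equilibria of adaptation dynamics in self-organizing neural networks. Manuscript, School of Computer Science, University of Birmingham, n.d.

T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
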